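# Size correct subset inference after an overidentification pretest in linear instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Kleibergen's subset likelihood ratio test keeps its size when it is only reported for specifications that pass an overidentification test. The answer depends on the estimator behind the pretest. With limited information maximum likelihood, the rejection probability conditional on passing is at most the nominal level. This holds for all levels up to 11%, any pretest cutoff, any number of instruments and included endogenous variables, and any identification strength. With two stage least squares, the conditional size exceeds the nominal level in every overidentified model, and it tends to one as the number of overidentifying restrictions grows. We also adjust the critical value function so that the test remains size correct after any selection on the likelihood-based overidentification statistic. The size bounds are exact under normality with a known covariance matrix. The main one extends uniformly to the iid homoscedastic setting.

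## 1 Introduction

In the homoscedastic linear instrumental variables (IV) regression model, Moreira's (2003) conditional likelihood ratio (LR) test is size correct however weak the instruments are. Kleibergen (2015, 2021) carries it over to one structural parameter among several. His subset LR statistic is the subset Anderson-Rubin (AR) statistic minus the smallest root of a characteristic polynomial. That root is itself widely used: it is the overidentification statistic $J$ of the limited information maximum likelihood (LIML) estimator. Specifications that fail an overidentification test tend to be discarded, so the relevant coverage probability of a reported confidence set is the one conditional on passing. Under strong instruments this makes no difference, because the LR and $J$ statistics are asymptotically independent. Under weak instruments they are dependent, and $J$ also enters the conditioning statistic of the test.

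We prove that the subset LR test is size correct conditional on passing the $J$ test. We know of no earlier result of this kind under weak instruments, even for one included endogenous variable. Robustness of the second stage test does not by itself deliver it: the conclusion is false when the pretest uses two stage least squares (2SLS), and false when one conditions on large values of $J$.

The closest earlier result is by de Chaisemartin and D'Haultfœuille (2024). They use the Gaussian correlation inequality to show that, in correctly specified models, inference from asymptotically normal estimators stays valid after passing a pretest with a convex symmetric acceptance region. Weak instruments remove both ingredients. The estimators are not asymptotically normal and the acceptance region of the $J$ test is not convex. Guggenberger and Kumar (2012) find size distortions after an overidentification pretest when the instruments are locally invalid, whereas our instruments are valid. Davidson and MacKinnon (2014) document how AR confidence sets depend on the overidentification statistic. Bi et al. (2020) condition on a pretest of instrument strength.

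An infinite pretest cutoff gives the unconditional size of the subset LR test. The argument for it in Kleibergen (2015) involves approximations and simulation, and Londschien (2025a, Conjecture 27) records the bound as a conjecture. We therefore do not assume it. For one tested parameter at conventional levels, it follows from our result.

Section 2 defines the statistics and Section 3 gives the main result. Section 4 treats other selection rules and Section 5 the 2SLS pretest. Section 6 removes normality and Section 7 concludes. Throughout, $P_Z=Z(Z'Z)^{-1}Z'$, $M_Z=I-P_Z$, $a_+=\max(a,0)$ and $\bar F_n(u)=\Pr(\chi^2(n)>u)$.

## 2 Subset and overidentification statistics in the linear IV regression model

The model is
$$y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W,$$
where $X$ is $N\times1$, $W$ is $N\times m_W$ with $m_W\ge0$, and $Z$ is $N\times k$. We write
$$m=m_W+1,\qquad q=k-m\ge1,\qquad p=q/2-1.$$
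Until Section 6, $Z$ is fixed with full column rank, and the reduced form errors are iid normal with mean zero and known positive definite covariance matrix $\Omega$. All probabilities are computed under $H_0:\beta=\beta_0$.

**Definition 1.** Let
$$\mathrm{AR}(\beta,\gamma)=\frac{(y-X\beta-W\gamma)'P_Z(y-X\beta-W\gamma)}{(1,-\beta,-\gamma')\,\Omega\,(1,-\beta,-\gamma')'},\qquad \mathrm{AR}(\beta_0)=\inf_\gamma \mathrm{AR}(\beta_0,\gamma),$$
and let $\mu_1\le\mu_2$ be the two smallest roots of $|\mu\Omega-(y:X:W)'P_Z(y:X:W)|=0$. The overidentification, subset LR and conditioning statistics are
$$J=\mu_1,\qquad \mathrm{LR}=\mathrm{AR}(\beta_0)-J,\qquad \hat s=\mu_1+\mu_2-\mathrm{AR}(\beta_0)=\mu_2-\mathrm{LR}.$$

**Definition 2.** For independent $\chi^2$ variables and $s\ge0$, Moreira's critical value $c_n(s)$ at level $\alpha$ solves
$$\Pr\left(\frac{\chi^2(1)}{c_n(s)}+\frac{\chi^2(n)}{s+c_n(s)}>1\right)=\alpha. \tag{1}$$
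The subset LR test rejects when $\mathrm{LR}>c_q(\hat s)$.

For this form of the critical value, see Andrews et al. (2007) and Mikusheva (2010). The function $c_n$ is continuous on $[0,\infty]$ and strictly decreasing in $\alpha$. Its value at infinity is the $\chi^2(1)$ critical value, which we denote by $c_*$. Our main results require $c_*\ge5/2$, which holds for all $\alpha\le0.11$.

We use the canonical form from the proof of Theorem 9 in Kleibergen (2015). With $V=(V_W:V_X)$ and a triangular square root of the conditional covariance matrix $\Sigma_{VV.\varepsilon}$, put
$$\xi=(Z'Z)^{-1/2}Z'\varepsilon\,\sigma_{\varepsilon\varepsilon}^{-1/2},\qquad \Theta=(Z'Z)^{-1/2}Z'\left[(W:X)-\varepsilon\,\sigma_{\varepsilon V}/\sigma_{\varepsilon\varepsilon}\right]\Sigma_{VV.\varepsilon}^{-1/2}.$$
Then $\xi\sim N(0,I_k)$ is independent of $\Theta$, whose entries are independent normals with unit variance. The roots $\mu_i$ are the eigenvalues of $(\xi:\Theta)'(\xi:\Theta)$. Deleting the last row and column of this matrix leaves a matrix whose smallest eigenvalue is $\mathrm{AR}(\beta_0)$. By interlacing, $\mu_1\le\mathrm{AR}(\beta_0)\le\mu_2$.

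## 3 Subset LR test after the pretest

The argument has three steps:

1. We find the exact distribution of the data given $\Theta$ and $J$.
2. Under this distribution, we bound the rejection probability by the tail probability of one coordinate.
3. We average the bound over the values of $J$ that pass the pretest.

### 3.1 Conditional distribution given the overidentification statistic

Take a singular value decomposition $\Theta=\mathcal UD^{1/2}\mathcal V'$, with $D=\mathrm{diag}(d_1,\dots,d_m)$ and $0<d_1\le\dots\le d_m$. Let $\psi=\mathcal U'\xi$ and $Q=\xi'\xi-\psi'\psi$. Given $\Theta$, these are independent $N(0,I_m)$ and $\chi^2(q)$ variables.

**Theorem 1.** *The statistic $J$ is the unique solution in $(0,d_1)$ of*
$$Q=\mu\Big(1+\sum_{i=1}^m\frac{\psi_i^2}{d_i-\mu}\Big). \tag{2}$$
*Put $\delta_i=d_i-J$ and $z_i=\psi_i\sqrt{d_i/\delta_i}$.*

*a. Given $\Theta$ and $J$, the density of $z$ is proportional to*
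$$e^{-z'z/2}\,T R^{p},\qquad T=1+\sum_i z_i^2/\delta_i,\qquad R=1+\sum_i z_i^2/d_i. \tag{3}$$

*b. There is a unit vector $e$, depending only on $\Theta$ and $J$, such that*
$$\mathrm{LR}\le(e'z)^2,\qquad \mu_2\le d_1+z_1^2.$$
*Both are equalities when $m=1$.*

**Proof.** In the Appendix. ∎

Equation (2) is a form of the characteristic equation in Kleibergen (2007) and Londschien (2025b). It gives $J\le Q$, so the pretest is itself size correct with $\chi^2(q)$ critical values. The direction $e$ moves with $J$, and conditioning on $J$ holds it fixed.

### 3.2 Conditional bound

The critical value depends on $\hat s$, which is still random given $\Theta$ and $J$. Lemma 1 in the Appendix shows that the rejection region lies in a half-plane in $(\mathrm{LR},\mu_2)$. The next theorem bounds the probability of such half-planes.

**Theorem 2.** *Fix $\Theta$ and $J$. Let $0\le\tau\le1$, and let $l>0$ satisfy*
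$$\frac{5}{2l}+\frac{2p_+}{d_1+l}\le1. \tag{4}$$
*Then*
$$\Pr\big((1-\tau)\mathrm{LR}+\tau(\mu_2-d_1)>l\ \big|\ \Theta,J\big)\le\Pr(z_1^2>l\mid\Theta,J).$$

**Proof.** In the Appendix. ∎

By Theorem 1b, this amounts to comparing a quadratic form of trace one with a single square. For Gaussian vectors such comparisons are due to Székely and Bakirov (2003). The density (3) is in general not spherical and can be bimodal. Lemma 2, the main technical step, shows that its relevant two-dimensional marginals are nevertheless well behaved outside a disc.

### 3.3 Size conditional on passing

**Theorem 3.** *Let $c_*\ge5/2$. For all $m_W\ge0$, $q\ge1$, $\gamma$, $\Pi_X$, $\Pi_W$, $\Omega$ and every cutoff $j\in(0,\infty]$,*
$$\Pr\big(\mathrm{LR}>c_q(\hat s)\ \big|\ J\le j\big)\le\alpha .$$
*The inequality also holds conditional on $\Theta$, and the supremum of the left side over the parameters equals $\alpha$. When $m_W=0$, no restriction on $\alpha$ is needed.*

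**Proof.** In the Appendix. ∎

The statistic $J$ depends neither on $\beta_0$ nor on which structural parameter is tested. A single pretest therefore serves for all of them.

**Corollary 1.** *For $\alpha\le0.11$, the subset LR confidence set for the coefficient of any one included endogenous variable has coverage at least $1-\alpha$, both unconditionally and conditional on passing the $J$ test.*

## 4 Other selection rules

A researcher may also report results because $J$ is large, or because it falls in some other range. All such rules are covered by conditioning on the value of $J$.

**Theorem 4.** *Let $c_*\ge5/2$.*

*a. For all parameter values, $\Pr(\mathrm{LR}>c_q(\hat s)\mid J)\le\bar F_3(c_*)$.*

*b. If $m_W=0$ and $\Pi_X=0$, then $\Pr(\mathrm{LR}>c_q(\hat s)\mid J=\mu)\to\frac12[\alpha+\bar F_3(c_*)]$ as $\mu\to\infty$.*

*c. Let $q^*=\max(q,2)+2$. For all parameter values,*
$$\Pr\big(\mathrm{LR}>c_{q^*}(\hat s-J)\ \big|\ J\big)\le\alpha .$$

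**Proof.** In the Appendix. ∎

At the 5% level, selection on $J$ can thus raise the rejection probability above 16%, but never above 28%. Part c removes the distortion by subtracting $J$ from the conditioning statistic and adding degrees of freedom. For fixed $k$ and strong identification, the adjusted critical value converges to $c_*$, so the adjustment costs no local asymptotic power there.

## 5 Pretesting with two stage least squares

Let $S=\mathrm{AR}(\hat\beta_{2SLS},\hat\gamma_{2SLS})$. This is the Sargan-Basmann overidentification statistic for known $\Omega$.

**Theorem 5.** *Let $m_W\ge0$, $q\ge1$, $0<\alpha<1$ and $0<j<\infty$. There is a sequence of parameter values along which*
$$\Pr\big(\mathrm{LR}>c_q(\hat s)\mid S\le j\big)\to\Pr\big(\psi^2>c_*\mid Q+Q^2/\psi^2\le j\big)>\alpha, \tag{5}$$
*where $\psi\sim N(0,1)$ and $Q\sim\chi^2(q)$ are independent. If $j$ is the $\chi^2(q)$ critical value at a fixed level, the limit in (5) tends to one as $q\to\infty$.*

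**Proof.** In the Appendix. ∎

Along this sequence $X$ has a weak first stage and is highly endogenous. The 2SLS pretest then passes most easily in the samples where LR is large. For $q=4$ and 5% levels at both stages, numerical integration gives a passing probability of about 0.27 and a conditional rejection probability of about 0.13. For large $q$, passing is rare along the sequence.

## 6 Weak instrument setting

We now replace $\Omega$ by $\hat\Omega=(y:X:W)'M_Z(y:X:W)/(N-k)$ and use a parameter space like that of Guggenberger et al. (2012).

**Assumption 1.** With $U_i=(\varepsilon_i,V_i')'$, the pairs $(U_i,Z_i)$ are iid. They satisfy $E(Z_iU_i')=0$ and $E(U_iU_i'\otimes Z_iZ_i')=\Sigma\otimes Q_Z$, where $\Sigma=E(U_iU_i')$ and $Q_Z=E(Z_iZ_i')$. The eigenvalues of $\Sigma$ and $Q_Z$ are uniformly bounded away from zero. The moments of some fixed order above two of $U_i$, $Z_i$ and $Z_iU_i'$ are uniformly bounded. The parameters $\gamma$, $\Pi_X$ and $\Pi_W$ are unrestricted.

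**Theorem 6.** *Fix $k$, $m$, $\alpha\le0.11$ and $j\in(0,\infty]$. With the supremum taken over the null distributions in Assumption 1,*
$$\limsup_{N\to\infty}\ \sup\ \Pr\big(\mathrm{LR}>c_q(\hat s)\mid J\le j\big)\le\alpha .$$

**Proof.** In the Appendix. ∎

## 7 Conclusions

Subset LR confidence sets need no correction for having passed the LIML overidentification test, however weak the instruments are. They can undercover severely after passing its 2SLS counterpart. Users of these confidence sets therefore have a reason to pretest with LIML.

The results assume valid instruments, homoscedasticity, a nonrandom cutoff and one tested coefficient. The restriction on the level comes from our proof of Theorem 2. We have not determined whether Theorem 3 holds at all levels when $m_W\ge1$.

## Appendix

**Lemma 1.** *Let $\alpha<1/2$, $d>0$ and $l=c_n(d)$.*

*a. $c_*/l+(n-2)_+/(d+l)\le1$.*

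*b. There is $\tau\in[0,1]$ such that, for all $s\ge0$, $L>c_n(s)$ implies $(1-\tau)L+\tau(s+L-d)>l$.*

**Proof.** a. For $n\le2$ the claim is $l\ge c_*$, which follows from (1). Let $n>2$, $Q\sim\chi^2(n)$, and
$$c'=l\Big(1-\frac{n-2}{d+l}\Big),\qquad Y=\frac{l\,(Q-n+2)}{d+l}.$$
Then (1) reads $\alpha=E\bar F_1(c'-Y)$. For $w>0$, the density of $Q$ at $n-2+w$ is at least its density at $n-2-w$, because $\log\frac{1+v}{1-v}\ge2v$ on $[0,1)$. Hence
$$\alpha\ge \tfrac12E\big[\bar F_1(c'-|Y|)+\bar F_1(c'+|Y|)\big]\ge\min\{\bar F_1(c'),\tfrac12\}.$$
The last step uses convexity of $\bar F_1$ on $(0,\infty)$ when $|Y|<c'$, and $\bar F_1(c'-|Y|)=1$ otherwise. Since $\alpha<1/2$, we get $c'\ge c_*$, which is the claim.

b. Let $\mathcal K$ be the set of positive $(L,x)$ with $\Pr(\chi^2(1)/L+\chi^2(n)/x\le1)\ge1-\alpha$. The logarithm of a $\chi^2$ variable has a log-concave density, and the event is convex in the logarithms of its four arguments. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\mathcal K$ is convex in $(\log L,\log x)$. It is also closed under increases of either coordinate. By the arithmetic-geometric mean inequality it is therefore convex in $(L,x)$.

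At the boundary point $(l,d+l)$, the set $\mathcal K$ has a supporting line with nonnegative normal $(1-\tau,\tau)$. If $L>c_n(s)$, then $(L,s+L)$ is interior to $\mathcal K$, which gives the strict inequality. ∎

**Lemma 2.** *Let $m\ge2$, let $z$ have density (3), and let $a=(a_2,\dots,a_m)'$ be a unit vector. Put*
$$x=z_1=\sqrt u\cos\vartheta,\qquad t=\sum_{i\ge2}a_iz_i=\sqrt u\sin\vartheta.$$
*The density of $(x,t)$ is proportional to $e^{-u/2}\Gamma(x,t)$, with $\Gamma$ even in each argument. Wherever*
$$2/u+2p_+/(d_1+u)\le1, \tag{6}$$
*the following hold:*

*a. $\Gamma$ is nonincreasing in $\vartheta\in[0,\pi/2]$ for fixed $u$;*

*b. $\partial_u\log\Gamma\le1/u+p_+/(d_1+u)$ for fixed $\vartheta$.*

**Proof.** By symmetry and continuity, take $x$, $t$ and all $a_i$ positive. Put $b_i=1/d_i$, $h_i=1/\delta_i$ and $\lambda_i=h_i/b_i\ge1$. All three sequences are nonincreasing in $i$. Sums below run over $i\ge2$, and $B$ and $H$ are the diagonal matrices with entries $b_i$ and $h_i$, $i\ge2$.

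Let $E$ denote expectation over $w=ta+\zeta$, with $\zeta\sim N(0,I-aa')$. Then
$$\Gamma=E[TR^p],\qquad R=1+b_1x^2+w'Bw,\qquad T=1+h_1x^2+w'Hw,$$
and
$$\tfrac12\partial_x\Gamma=x\big(h_1E[R^p]+pb_1E[TR^{p-1}]\big),\qquad \tfrac12\partial_t\Gamma=E[R^pa'Hw]+pE[TR^{p-1}a'Bw]. \tag{7}$$
Note that $\partial_\vartheta\Gamma=x\partial_t\Gamma-t\partial_x\Gamma$ and $2u\,\partial_u\Gamma=x\partial_x\Gamma+t\partial_t\Gamma$.

For a positive function $F(w)$, define $g_i[F]=E[w_iF]/a_i$, so that $\sum a_i^2g_i[F]=tEF$. Call $F$ *regular* if $b_ig_i[F]$ is nonnegative and nonincreasing in $i$. The same is then true of $h_ig_i[F]$. We repeatedly use Chebyshev's inequality that similarly ordered functions have nonnegative covariance.

*Step 1: $1$, $T$, $R^{-1/2}$ and $TR^{-1/2}$ are regular.* For $\nu\ge0$, let $E_\nu$ be the expectation obtained by reweighting with $e^{-\nu R/2}$. Put
$$\sigma_i=\frac1{1+\nu b_i},\qquad v=\sum a_i^2\sigma_i\le1,\qquad \pi_i=\frac{a_i^2\sigma_i}{v},\qquad \langle f\rangle=\sum\pi_if_i .$$
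Under $E_\nu$, $w$ is a $N(0,\mathrm{diag}(\sigma_i))$ vector conditioned on $a'w=t$. Its mean is $\bar w_i=ta_i\sigma_i/v$. For $K=K_0+\sum\kappa_iw_i^2$, the Gaussian covariance formula gives
$$E_\nu[w_iK]=\bar w_i\big(E_\nu K+2\sigma_i\kappa_i-2\langle\sigma\kappa\rangle\big). \tag{8}$$
Moreover, for a constant $C_\nu>0$ not depending on $(x,t)$,
$$E_\nu T=C_\nu+h_1x^2+\langle\sigma h\rangle t^2/v\ \ge\ u\langle\sigma h\rangle\ \ge\ 2\langle\sigma h\rangle, \tag{9}$$
since (6) implies $u\ge2$. The sequences $b_i\sigma_i$ and $h_i\sigma_i$ are nonincreasing, so $e^{-\nu R/2}$ and $Te^{-\nu R/2}$ are regular. Now take $\nu=0$, or integrate using
$$R^{-1/2}=\int_0^\infty e^{-\nu R/2}\frac{d\nu}{\sqrt{2\pi\nu}},\qquad R^{-3/2}=\int_0^\infty \nu e^{-\nu R/2}\frac{d\nu}{\sqrt{2\pi\nu}}. \tag{10}$$

*Step 2: two moment inequalities.* Let $n\ge1/2$ and $G\in\{1,T\}$, and suppose $F=GR^{n-1}$ is regular. Then $E[Fa'Bw]=\bar b\,t\,EF$ for some $\bar b\in[0,b_1]$. We claim that
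$$E[FR]\ge(1+b_1x^2+\bar bt^2)\,EF\ge\bar b\,(d_1+u)\,EF. \tag{11}$$
The second inequality is immediate. For the first, write $\|w\|_B=(w'Bw)^{1/2}$. The expectation $E[Ga'B\zeta]$ is zero for $G=1$, and equals $2t\,a'B(I-aa')Ha\ge0$ for $G=T$. By Cauchy-Schwarz,
$$\|a\|_BE[G\|w\|_B]\ge E[Ga'Bw]\ge t\|a\|_B^2EG.$$
Since $n\ge1/2$, $\|w\|_BR^{n-1}$ is nondecreasing in $\|w\|_B$. Chebyshev's inequality with weight $G$ then gives
$$E[Fw'Bw]\ge t\|a\|_BE[F\|w\|_B]\ge tE[Fa'Bw],$$
which proves (11).

Next let $n\ge0$ and suppose $g_i[R^n]$ is itself nonnegative and nonincreasing. Then $E[R^na'Hw]=\bar h\,t\,E[R^n]$ for some $\bar h\in[0,h_1]$. The quantity $E[R^na'H\zeta]$ is the covariance of $h_i$ and $g_i[R^n]$ under the weights $a_i^2$, so it is nonnegative. Since $w'Hw-ta'Hw=\zeta'H\zeta+ta'H\zeta$, we obtain
$$E[TR^n]\ge(1+h_1x^2+\bar ht^2)\,E[R^n]\ge\bar h\,u\,E[R^n]. \tag{12}$$
This applies to $n=0$, where $g_i=t$.

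*Step 3: induction on the exponent.* Gaussian integration by parts gives
$$E[wF]=E\nabla F+\phi[F]\,a,\qquad \phi[F]=tEF-a'E\nabla F .$$
Let $1/2\le n\le p$, and suppose $R^{n-1}$ and $TR^{n-1}$ are regular. By (11) and (6),
$$g_i[R^n]=2nb_ig_i[R^{n-1}]+\phi[R^n],\qquad \phi[R^n]\ge tE[R^n]\Big(1-\frac{2n}{d_1+u}\Big)\ge0 .$$
So $g_i[R^n]$ is nonnegative and nonincreasing. Hence $R^n$ is regular and (12) holds. Similarly,
$$g_i[TR^n]=2h_ig_i[R^n]+2nb_ig_i[TR^{n-1}]+\phi[TR^n],$$
and (11), (12) and (6) give
$$\phi[TR^n]\ge tE[TR^n]\Big(1-\frac2u-\frac{2n}{d_1+u}\Big)\ge0 .$$
So $TR^n$ is regular. By Step 1, the induction starts from exponent $0$ or $-1/2$, and it reaches $n=p$.

*Step 4: the case $q\ge2$.* Use Step 2 with $n=p$ and $G=T$, omitting the terms multiplied by $p$ when $p=0$. Part a follows from (7), because $\bar h\le h_1$ and $\bar b\le b_1$. For part b, (7), (11) and (12) give
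$$u\,\partial_u\Gamma=(h_1x^2+\bar ht^2)E[R^p]+p\,(b_1x^2+\bar bt^2)E[TR^{p-1}]\le\Gamma+p\,\frac{b_1u}{1+b_1u}\,\Gamma .$$

*Step 5: the case $q=1$.* By (10), $\Gamma$ is a positive mixture of the functions
$$\exp\{-\nu b_1x^2/2-(1/v-1)t^2/2\}\,E_\nu T.$$
By the equality in (9), each of these divided by $u$ is nonincreasing along rays. This proves part b.

For part a, write $T=\lambda_1R-K$, where $K=\lambda_1-1+\sum\kappa_iw_i^2\ge0$ and $\kappa_i=(\lambda_1-\lambda_i)b_i$. Put $f_i=h_1-h_i-\frac12\lambda_1(b_1-b_i)$. Since $a'w=t$, (7) gives
$$\frac{t\partial_x\Gamma-x\partial_t\Gamma}{2x}=\sum a_i\Big\{f_iE[w_iR^{-1/2}]+\tfrac12(b_1-b_i)E[w_iKR^{-3/2}]\Big\}.$$
By (8) and (10), this is a positive mixture over $\nu$ of
$$\langle f\rangle+\tfrac\nu2\big(b_1-\langle b\rangle\big)E_\nu K+\nu\langle b\rangle\langle\sigma\kappa\rangle-\nu\langle b\sigma\kappa\rangle .$$
The two middle terms are nonnegative and $\nu b_i\sigma_i\le1$. The expression is therefore at least $\langle f-\kappa\rangle=\frac12\lambda_1(b_1-\langle b\rangle)\ge0$. ∎

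**Lemma 3.** *Let $(x,t)$ have a density $\rho$ that is even in each argument, with $u$ and $\vartheta$ as in Lemma 2. Suppose that, for $u\ge l$, $\rho$ is nonincreasing in $\vartheta\in[0,\pi/2]$ and $\rho\,e^{5u/(4l)}/u$ is nonincreasing in $u$. Then every positive semidefinite quadratic form $Y$ in $(x,t)$ with trace one satisfies $\Pr(Y>l)\le\Pr(x^2>l)$.*

**Proof.** Rescale so that $l=5/2$. Write $Y=\frac u2[1+r\cos2(\vartheta-\vartheta_0)]$ with $0\le r\le1$. Both events require $u>l$. On each such circle, $\rho$ is a nondecreasing function of $\cos2\vartheta$, so $\Pr(Y>l)$ is largest at $\vartheta_0=0$. With $v=2l/u-1\in(-1,1)$, we must therefore compare
$$\{Y>l\}=\{r\cos2\vartheta>v\}\quad\text{and}\quad\{x^2>l\}=\{\cos2\vartheta>v\}.$$

Choose $C$ such that $\rho=Cue^{-u/2}$ at $(u,\vartheta)=(2l,\pi/4)$. Up to null sets, points in the second event but not the first have $u<2l$ and $\cos2\vartheta>0$, so $\rho\ge Cue^{-u/2}$ there. Points in the first event but not the second have $u>2l$ and $\cos2\vartheta<0$, so $\rho\le Cue^{-u/2}$ there. It thus suffices to treat $\rho\propto ue^{-u/2}$.

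For this density, $\vartheta$ is uniform and independent of $v$, whose density is $\omega(v)\propto(1+v)^{-3}e^{-l/(1+v)}$. Hence
$$\Pr(x^2>l)-\Pr(Y>l)=\frac1\pi\int_0^1[\omega(v)-\omega(-v)]\,A_r(v)\,dv, \tag{13}$$
where $A_r(v)=\arcsin\min(v/r,1)-\arcsin v$ and $A_0(v)=\arccos v$. The series
$$\log\frac{\omega(v)}{\omega(-v)}=\sum_{n\ge0}\Big(5-\frac6{2n+1}\Big)v^{2n+1}$$
changes sign exactly once on $(0,1)$, from negative to positive, say at $v_0$. The ratio $A_r/A_0$ is nondecreasing: on $[0,r]$ its numerator is nondecreasing and its denominator decreasing, and afterwards it equals one. So (13) is at least $A_r(v_0)/A_0(v_0)$ times its value at $r=0$.

At $r=0$ we have $Y=u/2$ with $u\sim\chi^2(4)$, while $x^2$ is an equal mixture of $\chi^2(1)$ and $\chi^2(3)$. The value of (13) is then
$$\tfrac12[\bar F_1(5/2)+\bar F_3(5/2)]-\tfrac72e^{-5/2}>0.294-0.288>0.\qquad∎$$

**Proof of Theorem 1.** Almost surely, the right side of (2) increases from $0$ to $\infty$ on $(0,d_1)$. Let $\mu$ be the solution, and define $\delta_i=d_i-\mu$, $\Delta=\mathrm{diag}(\delta_i)$ and $z$ accordingly. Then $Q=\mu R$ and $Q+\psi'\psi=\mu+z'z$, so
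$$(\xi:\Theta)'(\xi:\Theta)-\mu I_{m+1}=F'F,\qquad F=(z:\Delta^{1/2}\mathcal V').$$
The matrix $F$ is $m\times(m+1)$, so $F'F$ is positive semidefinite and singular. Hence $\mu=J$.

a. At fixed $\psi$, (2) gives $\partial Q/\partial\mu=T$. Changing variables from $(Q,\psi)$ to $(\mu,z)$ gives the joint density
$$C\,\mu^pe^{-\mu/2}\prod_i(\delta_i/d_i)^{1/2}\;e^{-z'z/2}\,TR^p, \tag{14}$$
with $C$ depending only on $k$ and $m$.

b. The smallest eigenvalue of $FF'=\Delta+zz'$ is $\mu_2-J$. It is at most the diagonal entry $\delta_1+z_1^2$.

Let $F_0$ be $F$ without its last column. It is square, so LR is the smallest eigenvalue of both $F_0'F_0$ and $F_0F_0'$. Choose a unit vector $e$ orthogonal to the $m-1$ columns of $F_0$ other than $z$. These columns depend only on $\Theta$ and $J$, and $\mathrm{LR}\le e'F_0F_0'e=(e'z)^2$. For $m=1$ both bounds are equalities. ∎

**Proof of Theorem 2.** By Theorem 1b, the event implies $Y=(1-\tau)(e'z)^2+\tau z_1^2>l$. This settles $m=1$.

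For $m\ge2$, write $e'=(\cos\theta,\ a'\sin\theta)$ with $a$ a unit vector. Then $Y$ is a positive semidefinite form of trace one in the variables $(x,t)$ of Lemma 2. By (4), condition (6) holds for all $u\ge l$. Their density $\rho$ is therefore nonincreasing in $\vartheta$ there, and
$$\partial_u\log\rho\le-\frac12+\frac1u+\frac{p_+}{d_1+l}\le\frac1u-\frac5{4l}.$$
Lemma 3 applies. ∎

**Proof of Theorem 3.** Condition on $\Theta$ throughout, and put $l=c_q(d_1)$. Since $\hat s+\mathrm{LR}=\mu_2$, Lemma 1 and Theorem 2 give
$$\Pr(\mathrm{LR}>c_q(\hat s)\mid\Theta,J)\le\Pr(z_1^2>l\mid\Theta,J). \tag{15}$$
For $m=1$ this is an equality at every level, by Theorem 1b.

Let $\mathcal E=\{\psi_1^2/l+Q/(d_1+l)>1\}$. We have $\psi_1^2=(1-J/d_1)z_1^2$ and $Q\ge(J/d_1)(d_1+z_1^2)$, so $z_1^2>l$ implies $\mathcal E$. Now condition also on $\psi_2,\dots,\psi_m$. By (1), $\mathcal E$ has probability $\alpha$. It suffices to show that
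$$\Pr(\mathcal E,\ J\le j)\le\alpha\Pr(J\le j). \tag{16}$$

This is trivial if $j\ge d_1$. Otherwise put $r=1+\sum_{i\ge2}\psi_i^2/(d_i-j)$ and $\tilde d=rd_1\ge d_1$. Apply Theorem 1 with $m=1$ to $(Q,\psi_1,\tilde d)$, and call the resulting variables $\tilde J$ and $\tilde z$. By (2), $J\le j$ if and only if $\tilde J\le rj$. With $U=\tilde z^2$,
$$\mathcal E=\Big\{\Big(1-\frac{\tilde J}{\tilde d}\Big)\frac Ul+\frac{\tilde J}{\tilde d}\,\frac{\tilde d+U}{d_1+l}>1\Big\}.$$
The indicator of this event is nondecreasing in $U$. It is also nondecreasing in $\tilde J$. Indeed, for $U>l$ the event always occurs. For $U\le l$ it requires $(\tilde d+U)/(d_1+l)>1\ge U/l$, and then the left side increases with $\tilde J$.

Given $\tilde J=\mu$, the density of $U$ is proportional to
$$u^{-1/2}e^{-u/2}(\tilde d-\mu+u)(\tilde d+u)^p. \tag{17}$$
For $\mu'>\mu$, the ratio $(\tilde d-\mu'+u)/(\tilde d-\mu+u)$ increases in $u$. So $U$ is stochastically increasing in $\mu$, and $\Pr(\mathcal E\mid\tilde J=\mu)$ is nondecreasing in $\mu$. Its average over $\{\tilde J\le rj\}$ is thus at most its overall average $\alpha$. This proves (16).

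Along the sequence in the proof of Theorem 5, LR and $J$ converge to independent $\chi^2(1)$ and $\chi^2(q)$ variables and $\hat s\to\infty$. So the supremum equals $\alpha$. ∎

**Proof of Theorem 4.** Let $f_{n,s}$ be the density proportional to $u^{-1/2}e^{-u/2}(s+u)^{(n-2)_+/2}$. Then
$$\int_{c_n(s)}^\infty f_{n,s}(u)\,du\le\alpha. \tag{18}$$
For $n\le2$ this follows from $c_n(s)\ge c_*$. For $n>2$, consider the densities (17) with $q=n$ and $\tilde d=s$. Each has an increasing ratio to $f_{n,s}$, and their mixture over $\mu$ has mass $\alpha$ above $c_n(s)$.

Given $\Theta$, $J$ and $z_2,\dots,z_m$, the density of $z_1^2$ is proportional to
$$u^{-1/2}e^{-u/2}(\delta'+u)(d'+u)^p,\qquad \delta'\ge\delta_1,\quad d'\ge d_1.$$
Its ratios to $uf_{q,d_1}(u)$ and to $f_{q^*,\delta_1}(u)$ are both nonincreasing. So $z_1^2$ is stochastically smaller than either of the corresponding distributions.

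a. Let $U\sim f_{q,d_1}$ and $l=c_q(d_1)$. By (15), the conditional rejection probability is at most $E[U1\{U>l\}]/EU$.

Let $U_0\sim(EU)\chi^2(1)$. The ratio of the densities of $U$ and $U_0$ is log-concave and the means agree. The difference of the densities therefore vanishes or has sign pattern $-,+,-$, so $Eh(U)\le Eh(U_0)$ for convex $h$. With $\kappa=c_*EU$ and (18),
$$E[U1\{U>l\}]\le E(U-\kappa)_++\kappa\alpha\le E(U_0-\kappa)_++\kappa\alpha=\bar F_3(c_*)\,EU .$$

b. Here $d_1\sim\chi^2(q+1)$ and $\mathrm{LR}=z_1^2$. By (14), the density of $(\delta_1,\mathrm{LR})$ given $J=\mu$ is proportional to
$$(\delta u)^{-1/2}(\delta+u)\,e^{-(\delta+u)/2}\,\big(1+(\delta+u)/\mu\big)^p .$$
By dominated convergence, the law of LR tends to an equal mixture of $\chi^2(1)$ and $\chi^2(3)$. Also $\hat s\ge\mu\to\infty$.

c. Given $\Theta$ and $J$, apply Lemma 1 with $n=q^*$, $d=\delta_1$, $L=\mathrm{LR}$ and $s=\hat s-J\ge0$. Then $s+L-d=\mu_2-d_1$, and $l=c_{q^*}(\delta_1)$ satisfies (4). Theorem 2 bounds the rejection probability by $\Pr(z_1^2>l\mid\Theta,J)$, which is at most $\alpha$ by (18). ∎

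**Proof of Theorem 5.** Without loss of generality $\beta_0=0$, and we take $\gamma=0$. Let $\varepsilon$, $V_W$ and $V_0$ have independent standard normal entries, and let $(E_W:E_X)$ be a $k\times m$ matrix with orthonormal columns. For $n\to\infty$, set
$$V_X=\varepsilon+n^{-2}V_0,\qquad (Z'Z)^{1/2}\Pi_W=nE_W,\qquad (Z'Z)^{1/2}\Pi_X=n^{-1}E_X .$$
Then $\Theta/n=(\Theta_W:\Theta_X)/n\to(E_W:E_X)$. Put $\psi=E_X'\xi$ and $Q=\xi'M_{(E_W:E_X)}\xi$. By (2), applied with and without the last column of $\Theta$, we have $J\to Q$ and $\mathrm{AR}(\beta_0)\to Q+\psi^2$. So $\mathrm{LR}\to\psi^2$, and $\hat s\to\infty$ because $\mu_2\ge d_1$.

Write candidate coefficients as $\beta=1-a/n$ and $\gamma=g/n^2$. Then
$$n(Z'Z)^{-1/2}Z'(y-X\beta-W\gamma)=a(\xi+\Theta_X/n^2)-\Theta_X/n-\Theta_Wg/n .$$
The 2SLS problem therefore converges to the regression of $E_X$ on $(\xi:E_W)$, which has full rank almost surely. In that regression $a=\psi/(Q+\psi^2)$, and the residual sum of squares is $Q/(Q+\psi^2)$. The denominator of $S$, multiplied by $n^2$, is $a^2+(\beta^2+g'g)/n^2\to a^2$. Hence $S\to Q+Q^2/\psi^2$, which gives the limit in (5). The limit exceeds $\alpha$ because the probability of passing given $\psi$ is strictly increasing in $\psi^2$.

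Passing with $\psi^2\le c_*$ requires $Q\le\sqrt{c_*j}$. Passing is guaranteed when $Q\le j/2$ and $\psi^2\ge j$. On $[0,j/2]$ the factor $e^{-Q/2}$ in the $\chi^2(q)$ density is at least $e^{-j/4}$, and it never exceeds one. Hence
$$\Pr(\psi^2\le c_*\mid\text{pass})\le\frac{\Pr(Q\le\sqrt{c_*j})}{\Pr(Q\le j/2)\,\bar F_1(j)}\le\Big(\frac{4c_*}j\Big)^{q/4}\frac{e^{j/4}}{\bar F_1(j)} .$$
When $j/q\to1$, the bound is $\exp\{-\frac q4\log q+O(q)\}\to0$. ∎

**Proof of Theorem 6.** Take any sequence of null distributions satisfying Assumption 1. By the Lyapunov central limit theorem and the law of large numbers,
$$(\xi:\Theta)=(I_k+o_p(1))(M_N+G_N),$$
where $M_N$ is nonrandom with first column zero and $G_N$ converges in distribution to a standard normal matrix. On a suitable probability space, $G_N=G_N^*+o_p(1)$ with $G_N^*$ exactly standard normal. Stars denote the statistics computed from $M_N+G_N^*$, to which Theorem 3 applies.

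Singular values are Lipschitz functions of a matrix. The factor $I_k+o_p(1)$ and the use of $\hat\Omega$ each multiply the roots by $1+o_p(1)$. Since $J^*\le\mathrm{AR}^*(\beta_0)=O_p(1)$, it follows that
$$J-J^*=o_p(1),\qquad \mathrm{LR}-\mathrm{LR}^*=o_p(1),\qquad \hat s-\hat s^*=o_p(1)(1+\hat s^*).$$
Continuity of $c_q$ on $[0,\infty]$ gives $c_q(\hat s)-c_q(\hat s^*)=o_p(1)$.

For finite $j$, we show that $\Pr(|J^*-j|\le\eta^3)\to0$ as $\eta\to0$, uniformly in $\Theta^*$. If $d_1\le j+2\eta$, then by (2) the event forces $\psi_1^2\le3\eta Q/(j-\eta^3)$. Otherwise it confines $Q$, given $\psi$, to an interval of length $O(\eta(1+\psi'\psi))$. Both probabilities vanish uniformly. So the events $\{J\le j\}$ and $\{J^*\le j\}$ differ with probability tending to zero.

Choose $\alpha'>\alpha$ whose $\chi^2(1)$ critical value is still at least $5/2$. By compactness of $[0,\infty]$, the critical value functions at levels $\alpha$ and $\alpha'$ are a positive distance apart. Theorem 3 at level $\alpha'$ then gives
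$$\Pr(\mathrm{LR}>c_q(\hat s),\ J\le j)\le\alpha'\Pr(J^*\le j)+o(1).$$
Finally, $\Pr(J^*\le j)\ge\Pr(\chi^2(q)\le j)>0$. Divide by $\Pr(J\le j)$ and let $\alpha'\downarrow\alpha$. ∎
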